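# A Direct Proof of the Maitra–Sudderth Theorem in Negative Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a dynamic programming problem with a Borel state space, an analytic constraint set, a Borel law of motion and a nonpositive upper analytic return. Maitra and Sudderth showed that $\omega_1$ iterations of the optimal reward operator, starting from zero, yield the optimal reward function. They also showed that $\varepsilon$-optimal Markov policies exist even when nonmeasurable policies, evaluated by lower integrals, may compete. Their proof rests on a theorem of Moschovakis about inductive definitions. We prove the full result without that theorem. In its place we use a short lemma on analytic relations, proved here from separability and completeness, and apply it to the distribution of the state.

AMS subject classification: Primary 90C39, 90C40; Secondary 03E15, 28A05.

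Key words and phrases: negative dynamic programming, transfinite value iteration, analytic sets, nonmeasurable policies.

## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Maitra and Sudderth [5], which concerns the negative dynamic programming model of Strauch [7]. The difficult part of that theorem is that transfinite value iteration is complete after $\omega_1$ steps. An infimum of $\omega_1$ functions is not obviously measurable, and it cannot in general be taken through an integral. In [5] both problems are overcome by appeal to a general theorem on inductive definitions. We avoid them by building a policy directly from the countable iterates. Measurability of the limit and the optimality equation then follow as consequences.

The model is exactly that of [5]. A *Borel space* is a Borel subset of a Polish space. For such a space $Y$, let $\mathcal P(Y)$ be the set of Borel probability measures on $Y$ with the weak topology, and let $\delta(y)$ be the point mass at $y$. A function $u$ with values in $[-\infty,\infty)$ is *upper analytic* if $\{u\ge c\}$ is analytic for every real $c$. The data of the problem are:

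- a nonempty Borel space $S$ of states and a Polish space $X$ of actions;
- an analytic set $A\subseteq S\times X$ whose sections $A(s)$, the sets of available actions, are nonempty;
- a Borel transition function $q$ from $A$ to $S$;
- an upper analytic return $r:A\times S\to[-\infty,0]$.

A *policy* $\pi=(\pi_1,\pi_2,\dots)$ assigns to each history $h=(s_1,a_1,\dots,s_n)\in A^{n-1}\times S$ a measure $\pi_n(\cdot|h)\in\mathcal P(X)$ carried by $A(s_n)$. It is *measurable* if each $\pi_n$ is analytically measurable, that is, measurable for the $\sigma$-field generated by the analytic sets. By a *selector* we mean an analytically measurable $f:S\to X$ with $f(s)\in A(s)$ for all $s$. A policy is *Markov* if $\pi_n(\cdot|h)=\delta(f_n(s_n))$ for some selectors $f_1,f_2,\dots$.

The lower integral $\int_*w\,d\mu$ of an arbitrary function $w\le0$ is the supremum of $\int u\,d\mu$ over measurable $u\le w$. For any policy $\pi$, put

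$$\rho_n(\pi,s_1)=\int_*\!\cdots\!\int_*\ \sum_{i=1}^n r(s_i,a_i,s_{i+1})\ q(ds_{n+1}|s_n,a_n)\,\pi_n(da_n|s_1,a_1,\dots,s_n)\cdots q(ds_2|s_1,a_1)\,\pi_1(da_1|s_1).$$

These numbers decrease with $n$, and their limit is the reward $I(\pi)(s_1)$. A measurable policy $\pi$ and an initial state $s$ determine the law of the process $(s_n,a_n)$ [1, Propositions 7.45 and 7.46]. Writing $E^\pi_s$ for its expectation, we then have

$$I(\pi)(s)=\sum_{n\ge1}E^\pi_s\,r(s_n,a_n,s_{n+1}).\tag{1.1}$$

The optimal reward operator acts on arbitrary functions $w:S\to[-\infty,0]$ by

$$(Tw)(s)=\sup_{a\in A(s)}\int_*\big[r(s,a,s')+w(s')\big]\,q(ds'|s,a).$$

With the convention that an empty infimum is the zero function, let

$$Q_\xi=T\Big(\inf_{\eta<\xi}Q_\eta\Big)\quad(\xi<\omega_1),\qquad Q=\inf_{\xi<\omega_1}Q_\xi .$$

**Theorem 1.1** (Maitra and Sudderth). *In the model just described, the following hold.*

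*(a) $Q$ is upper analytic, $TQ=Q$, and $Q\ge w$ for every $w:S\to[-\infty,0]$ with $Tw\ge w$.*

*(b) For every $s\in S$, $Q(s)$ is the supremum of $I(\pi)(s)$ over all policies $\pi$, measurable or not.*

*(c) For every $\varepsilon>0$, some Markov policy $\pi$ satisfies $I(\pi)\ge Q-\varepsilon$ on all of $S$.*

Analytically measurable policies were compared with nonmeasurable ones by Blackwell, Freedman and Orkin [2] for nonnegative returns. For the negative model with measurable policies, upper analyticity of the optimal reward, the optimality equation and the existence of $\varepsilon$-optimal Markov policies go back to Strauch [7] and to Bertsekas and Shreve [1, Chapter 9]. None of these infinite horizon results is assumed here. Theorem 1.1 was later applied by Yu and Bertsekas [9]. Yu [8] proved an analogue of its convergence assertion for a class of problems with costs of both signs and nonnegative optimal cost.

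The proof in [5] uses outer product measures to encode $T$ as a monotone operator on subsets of $S\times[-\infty,0]$, and checks that this operator preserves coanalytic sets uniformly in a parameter. It then quotes Moschovakis's theorem [6, 7C.8], which depends on the theory of norms on coanalytic sets (see also [10]). Maitra and Sudderth note that this theorem is unnecessary when all the measures $q(\cdot|s,a)$ are dominated by one probability measure. We know of no earlier proof that dispenses with it in general.

Here the encoding and Moschovakis's theorem are replaced by Lemma 2.7 and the disintegration of a measure on $S\times X$. The ingredients have the following sources.

- Lemma 2.7 is a form of the classical fact that an analytic well-founded relation has countable rank [4, Theorem 31.1]. Its proof takes the use of finite chains with witnesses from Kunen's proof of that fact. It combines them with the Cantor–Baire stationarity principle and the Mittag-Leffler approximation argument [3, Chapter II, §3.5].
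- Treating the distribution of the state as the state of a deterministic problem, and recovering a policy by disintegration, is the method of [1, Chapter 9].
- Theorems 4.1 and 4.4 are the routine parts. Their proofs are essentially those of [5, §4] and are repeated in full.

The contribution of this note is to show that these ingredients suffice.

Section 2 lists the textbook facts we need and proves Lemma 2.7. Section 3 associates an analytic relation with $T$, and section 4 proves Theorem 1.1. Section 5, which the proof does not use, shows that Lemma 2.7 is itself a special case of the theorem.

## 2. Preliminaries on measures and analytic sets

Let $Y$ and $Y'$ be Borel spaces. Then $\mathcal P(Y)$ is a Borel space, and its Borel $\sigma$-field is generated by the maps $\mu\mapsto\mu(B)$ with $B$ Borel [1, Proposition 7.25 and Corollary 7.25.1]. A universally measurable $u\le0$ is integrated with respect to the completion of $\mu$, and we write $\mu(u)$ for $\int u\,d\mu$.

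**(2.1)** Analytic sets are universally measurable. They are preserved by countable unions, countable intersections, and images and preimages under Borel maps between Borel spaces. Every nonempty analytic set is a continuous image of a Polish space. Finite sums and countable infima of upper analytic functions are upper analytic [1, §7.6 and Lemma 7.30].

**(2.2)** If $u:Y\times Y'\to[-\infty,0]$ is upper analytic and $\kappa$ is a Borel transition function from $Y$ to $Y'$, then $y\mapsto\int u(y,y')\,\kappa(dy'|y)$ is upper analytic. In particular, $\mu\mapsto\mu(w)$ is upper analytic on $\mathcal P(Y')$ whenever $w:Y'\to[-\infty,0]$ is upper analytic [1, Proposition 7.48].

**(2.3)** If $u:A\to[-\infty,0]$ is upper analytic, then so is $u^*(s)=\sup_{a\in A(s)}u(s,a)$. For each $\varepsilon>0$ there is a selector $f$ with $u(s,f(s))\ge u^*(s)-\varepsilon$ for all $s$ [1, Propositions 7.47 and 7.50(a)]. In particular, selectors exist.

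**(2.4)** Every $\nu\in\mathcal P(Y\times Y')$ can be written as $\nu(dy,dy')=\mu(dy)\,\kappa(dy'|y)$, where $\mu$ is its first marginal and $\kappa$ is a Borel transition function [1, Corollary 7.27.2].

**(2.5)** A Borel measurable map from a subset of $Y$ into a nonempty Borel space has a Borel extension to $Y$ [4, Theorem 12.2].

**(2.6)** On any probability space, the lower integral of nonpositive functions is monotone, and $\int_*(c+w)=c+\int_*w$ for constants $c\in[-\infty,0]$. If $0\ge w_n\downarrow w$, then $\int_*w_n\downarrow\int_*w$.

Only the last assertion of (2.6) needs comment. The supremum defining $\int_*w_n$ is attained by some measurable $u_n\le w_n$, namely the pointwise supremum of a maximizing sequence. It is then also attained by $\sup_{m\ge n}u_m$. These functions decrease to a measurable minorant of $w$, and the monotone convergence theorem applies.

We turn to the lemma that deals with $\omega_1$. For $R\subseteq Y\times Y$, an *$R$-path from $y$* is an infinite sequence $y=y_1,y_2,\dots$ with $(y_n,y_{n+1})\in R$ for all $n$.

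**Lemma 2.7.** *Let $Y$ be a Borel space, let $R\subseteq Y\times Y$ be analytic, and let $(D_\xi)_{\xi<\omega_1}$ be a decreasing family of subsets of $Y$. Suppose that for every $\xi<\omega_1$ and $y\in D_{\xi+1}$ there is $y'\in D_\xi$ with $(y,y')\in R$. Then there is an $R$-path from every $y\in\bigcap_\xi D_\xi$.*

**Proof.** Fix such a $y$. Then $R$ is nonempty, so $R=\{(\alpha(z),\beta(z)):z\in Z\}$ for some complete separable metric space $Z$ and continuous maps $\alpha,\beta:Z\to Y$. For $n\ge1$, let $C_n^\xi$ be the set of $(z_1,\dots,z_n)\in Z^n$ such that

$$\alpha(z_1)=y,\qquad \alpha(z_{i+1})=\beta(z_i)\ \ (i<n),\qquad \beta(z_n)\in D_\xi .$$

These sets decrease with $\xi$. By hypothesis, $C_1^\xi$ is nonempty, and every member of $C_n^{\xi+1}$ extends to a member of $C_{n+1}^\xi$.

Fix a countable base for each $Z^n$. For each $n$ and each basic open $U\subseteq Z^n$, there is at most one $\xi$ such that $U$ meets $C_n^\xi$ but misses $C_n^{\xi+1}$. Choose $\xi<\omega_1$ different from these countably many ordinals. Then $C_n^{\xi+1}$ is dense in $C_n^\xi$ for every $n$.

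Start with any $p^1\in C_1^\xi$. Given $p^n\in C_n^\xi$, move each coordinate by less than $2^{-n}$ to reach a member of $C_n^{\xi+1}$, and extend that member to $p^{n+1}\in C_{n+1}^\xi$. For each $i$, the $i$-th coordinates of $p^i,p^{i+1},\dots$ form a Cauchy sequence. Call its limit $z_i$. By continuity, $\alpha(z_1)=y$ and $\alpha(z_{i+1})=\beta(z_i)$ for all $i$. Thus $(\alpha(z_i))_{i\ge1}$ is an $R$-path from $y$. ∎

## 3. The optimal reward operator

Use (2.5) to extend $q$ to a Borel map from $S\times X$ into $\mathcal P(S)$, and put $r=-\infty$ outside $A\times S$. Since $A$ is analytic, $r$ remains upper analytic. By (2.2), the expected return

$$g(s,a)=\int r(s,a,s')\,q(ds'|s,a)$$

is upper analytic on $S\times X$. It equals $-\infty$ off $A$.

**Lemma 3.1.** *(a) If $w:S\to[-\infty,0]$ is upper analytic, so is $Tw$, and for each $\varepsilon>0$ there is a selector $f$ with*

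$$g(s,f(s))+\int w(s')\,q(ds'|s,f(s))\ \ge\ (Tw)(s)-\varepsilon\qquad(s\in S).\tag{3.1}$$

*(b) The functions $Q_\xi$ are upper analytic and decrease with $\xi$, and $Q_{\xi+1}=TQ_\xi$.*

*(c) $TQ\le Q$, and $w\le Q$ for every $w:S\to[-\infty,0]$ with $w\le Tw$.*

**Proof.** (a) Apply (2.3) to $u(s,a)=g(s,a)+\int w(s')\,q(ds'|s,a)$, which is upper analytic by (2.1) and (2.2).

(b) Upper analyticity follows by induction from (a) and (2.1), since each $\xi$ is countable. As $T$ is monotone and $\inf_{\eta<\xi}Q_\eta$ decreases with $\xi$, the $Q_\xi$ decrease. Hence $Q_{\xi+1}=TQ_\xi$.

(c) For every $\xi$ we have $TQ\le TQ_\xi\le Q_\xi$, so $TQ\le Q$. If $w\le Tw$ and $w\le Q_\eta$ for all $\eta<\xi$, then $w\le Tw\le T(\inf_{\eta<\xi}Q_\eta)=Q_\xi$. By induction, $w\le Q$. ∎

We now define the relation to which Lemma 2.7 will be applied. Let

$$Y=\mathcal P(S)\times(-\infty,0].$$

A point $(\mu,c)$ records the distribution of the current state and a target for the expected reward still to come. For $\nu\in\mathcal P(S\times X)$, let $\nu_S$ be its marginal on $S$, and let $\nu q=\int q(\cdot|s,a)\,\nu(ds,da)$ be the distribution of the next state. Declare that $((\mu,c),(\mu',c'))\in R$ if some $\nu\in\mathcal P(S\times X)$ satisfies

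$$\nu_S=\mu,\qquad \nu q=\mu',\qquad \nu(g)+c'\ge c.\tag{3.2}$$

Finally, let

$$D_\xi=\{(\mu,c)\in Y:\ \mu(Q_\xi)>c\}\qquad(\xi<\omega_1).$$

**Lemma 3.2.** *The relation $R$ and the sets $D_\xi$ satisfy the hypotheses of Lemma 2.7.*

**Proof.** By (2.1) and (2.2), the triples $(\nu,c,c')$ with $\nu(g)+c'-c\ge0$ form an analytic subset of $\mathcal P(S\times X)\times(-\infty,0]^2$. Its image under the Borel map $(\nu,c,c')\mapsto((\nu_S,c),(\nu q,c'))$ is $R$, so $R$ is analytic. The sets $D_\xi$ decrease by Lemma 3.1(b).

Let $(\mu,c)\in D_{\xi+1}$, and choose $\varepsilon>0$ with $\mu(TQ_\xi)-\varepsilon>c$. Take $f$ as in (3.1) for $w=Q_\xi$, and let $\nu$ be the distribution of $(s,f(s))$ under $\mu$. Integrating (3.1) with respect to $\mu$ gives

$$\nu(g)+(\nu q)(Q_\xi)>c.$$

In particular $\nu(g)$ is finite, and the real number $c'=c-\nu(g)$ satisfies $c'<(\nu q)(Q_\xi)\le0$. So $(\nu q,c')\in D_\xi$, and (3.2) holds with $\mu'=\nu q$. ∎

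## 4. The optimal reward function

Let $v^*(s)$ be the supremum of $I(\pi)(s)$ over all policies.

**Theorem 4.1.** *$v^*\le Tv^*$, and hence $v^*\le Q$.*

**Proof.** For a policy $\pi$ and $(s,a)\in A$, let $\pi^{s,a}$ be the continuation policy, given by $\pi^{s,a}_n(\cdot|h)=\pi_{n+1}(\cdot|s,a,h)$. The first day's return is a constant in the inner $2n$ integrals defining $\rho_{n+1}$. So (2.6) gives

$$\rho_{n+1}(\pi,s)=\int_*\!\int_*\big[r(s,a,s')+\rho_n(\pi^{s,a},s')\big]\,q(ds'|s,a)\,\pi_1(da|s).$$

Let $n\to\infty$ and apply (2.6) to each of the two integrals:

$$I(\pi)(s)=\int_*\!\int_*\big[r(s,a,s')+I(\pi^{s,a})(s')\big]\,q(ds'|s,a)\,\pi_1(da|s).$$

Since $I(\pi^{s,a})\le v^*$, the inner integral is at most $(Tv^*)(s)$ for each $a\in A(s)$. Thus $v^*\le Tv^*$, and Lemma 3.1(c) gives $v^*\le Q$. ∎

For the opposite inequality we turn paths into policies. Let $K$ be the set of points of $Y$ from which there is an $R$-path.

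**Lemma 4.2.** *If $(\delta(s),c)\in K$, then $I(\pi)(s)\ge c$ for some measurable policy $\pi$.*

**Proof.** Let $(\mu_n,c_n)_{n\ge1}$ be an $R$-path from $(\delta(s),c)$, and let $\nu_n$ satisfy (3.2) for its $n$-th step. Then $\nu_n(g)\ge c_n-c_{n+1}$, so

$$\sum_{i=1}^n\nu_i(g)\ \ge\ c-c_{n+1}\ \ge\ c\qquad(n\ge1).\tag{4.1}$$

Since $\nu_n(g)$ is finite and $g=-\infty$ off $A$, there is a Borel set $B_n\subseteq A$ with $\nu_n(B_n)=1$. By (2.4), write $\nu_n(dx,da)=\mu_n(dx)\,\kappa_n(da|x)$. The set

$$G_n=\{x\in S:\ \kappa_n(B_n(x)\,|\,x)=1\},$$

where $B_n(x)$ is the section of $B_n$ at $x$, is Borel and has $\mu_n$-measure one. Fix a selector $f$. Let $\pi_n(\cdot|s_1,a_1,\dots,s_n)$ be $\kappa_n(\cdot|s_n)$ if $s_n\in G_n$, and $\delta(f(s_n))$ otherwise. This defines a measurable policy $\pi$.

Run $\pi$ from $s$, so that $s_1$ has distribution $\mu_1$. If $s_n$ has distribution $\mu_n$, then $(s_n,a_n)$ has distribution $\nu_n$, and $s_{n+1}$ has distribution $\nu_nq=\mu_{n+1}$. By induction this holds for all $n$. Now (1.1) and (4.1) give $I(\pi)(s)=\sum_n\nu_n(g)\ge c$. ∎

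**Theorem 4.3.** *$Q=v^*$, $TQ=Q$, and $Q$ is upper analytic.*

**Proof.** Let $c\le0$ be real. If $Q(s)>c$, then $(\delta(s),c)$ lies in every $D_\xi$. Therefore

$$Q(s)>c\ \Longrightarrow\ (\delta(s),c)\in K\ \Longrightarrow\ v^*(s)\ge c\ \Longrightarrow\ Q(s)\ge c.\tag{4.2}$$

The first implication is by Lemmas 2.7 and 3.2, the second by Lemma 4.2, and the third by Theorem 4.1.

It follows that $Q\le v^*$, and so $Q=v^*$. Theorem 4.1 now says that $Q\le TQ$, while $TQ\le Q$ by Lemma 3.1(c).

The set $K$ is the projection to the first coordinate of

$$\bigcap_{n\ge1}\{(y_1,y_2,\dots)\in Y^{\mathbb N}:(y_n,y_{n+1})\in R\},$$

so it is analytic by (2.1). By (4.2), for $c\le0$,

$$\{Q\ge c\}=\bigcap_{k\ge1}\{s:(\delta(s),c-1/k)\in K\},$$

which is analytic as well. For $c>0$ the set $\{Q\ge c\}$ is empty. ∎

**Theorem 4.4.** *For every $\varepsilon>0$, some Markov policy $\pi$ satisfies $I(\pi)\ge Q-\varepsilon$.*

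**Proof.** By Theorem 4.3, Lemma 3.1(a) applies to $w=Q=TQ$. Choose a selector $f_n$ satisfying (3.1) with error $\varepsilon2^{-n}$, and let $\pi$ be the Markov policy given by $f_1,f_2,\dots$. Fix $s$ and write $E=E_s^\pi$. Taking expectations in (3.1) at the state $s_n$ gives

$$E\,g(s_n,a_n)+E\,Q(s_{n+1})\ \ge\ E\,Q(s_n)-\varepsilon2^{-n}.$$

By induction on $n$,

$$\sum_{i=1}^nE\,g(s_i,a_i)+E\,Q(s_{n+1})\ \ge\ Q(s)-\varepsilon(1-2^{-n}).$$

The induction uses only substitution, so the value $-\infty$ causes no difficulty. Drop the nonpositive term $E\,Q(s_{n+1})$, let $n\to\infty$, and use (1.1). ∎

Theorem 4.3 and Lemma 3.1(c) give parts (a) and (b) of Theorem 1.1, and Theorem 4.4 is part (c). The proof of Theorem 1.1 is complete.

## 5. The deterministic case

We close by observing that Lemma 2.7 is contained in the deterministic case of Theorem 1.1.

Let $Y$, $R$ and $(D_\xi)$ be any objects satisfying the hypotheses of the lemma. Choose a Polish space $X$ containing $Y$ as a Borel subset and containing a point $t\notin Y$. Put

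$$S=Y\cup\{t\},\qquad A=R\cup(S\times\{t\}),\qquad q(\cdot|s,a)=\delta(a).$$

Let $r(s,a,s')=-1$ if $s\in Y$ and $a=t$, and let $r=0$ otherwise. The player may thus move along $R$ at no cost, or pay one unit to leave $Y$ for good.

We claim that $Q_\xi=0$ on $D_{\xi+1}$. Suppose this is true for all $\eta<\xi$. A point of $D_{\xi+1}$ has a free move into $D_\xi$. For each $\eta<\xi$ we have $D_\xi\subseteq D_{\eta+1}$, so $Q_\eta$ vanishes on $D_\xi$. The claim follows for $\xi$.

Hence $Q(y)=0$ for every $y\in\bigcap_\xi D_\xi$. Apply Theorem 1.1(c) with $\varepsilon=1/2$. The resulting Markov policy, started at such a $y$, never moves to $t$, so its trajectory is an $R$-path from $y$. Any proof of Theorem 1.1 therefore also yields Lemma 2.7, and sections 3 and 4 show that this lemma, together with (2.1)–(2.6), yields the whole theorem.

## References

1. D. P. Bertsekas & S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York (1978).
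2. D. Blackwell, D. Freedman & M. Orkin, The optimal reward operator in dynamic programming, *Ann. Probab.* 2 (1974), 926–941.
3. N. Bourbaki, *General Topology, Chapters 1–4*, Springer-Verlag, Berlin (1989).
4. A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York (1995).
5. A. Maitra & W. Sudderth, The optimal reward operator in negative dynamic programming, Technical Report No. 555, University of Minnesota (1990); *Math. Oper. Res.* 17 (1992), 921–931. Section numbers refer to the report.
6. Y. N. Moschovakis, *Descriptive Set Theory*, North-Holland, Amsterdam (1980).
7. R. E. Strauch, Negative dynamic programming, *Ann. Math. Statist.* 37 (1966), 871–890.
8. H. Yu, On convergence of value iteration for a class of total cost Markov decision processes, *SIAM J. Control Optim.* 53 (2015); arXiv:1411.1459.
9. H. Yu & D. P. Bertsekas, A mixed value and policy iteration method for stochastic control with universally measurable policies, *Math. Oper. Res.* 40 (2015); arXiv:1308.3814.
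10. M. Zinsmeister, Les dérivations analytiques, *Séminaire de Probabilités XXIII*, Lecture Notes in Math. 1372, Springer-Verlag, Berlin (1989), 21–46.
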